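\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\tr}{Tr}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\title{A Short Proof of Last-Iterate Convergence\\ for SGD with Polynomial Memory}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Orvieto, Kohler and Lucchi showed that, on smooth convex objectives, the last iterate of stochastic gradient descent with polynomial memory approaches a noise floor at rate $\mathcal{O}(1/k)$. We give a shorter, self-contained proof, with the same constants and the same range of parameters. The standard argument expands a squared distance, separates the gradient from the noise, and cancels the resulting squared gradient norm with a cocoercivity-type inequality. We replace these steps by one observation: the expected progress of a step is an affine function of the point it is taken from, and the current iterate minimizes the objective minus this function. Comparing this minimum with two other values and summing gives the theorem.
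\end{abstract}

\section{INTRODUCTION}

Let $f_1,\dots,f_n:\R^d\to\R$ be differentiable, and suppose that the problem
\begin{equation}\tag{P}
\min_{x\in\R^d}\ f(x):=\frac1n\sum_{i=1}^n f_i(x)
\end{equation}
has a solution $x^*$. Momentum methods, beginning with Heavy-ball \citep{polyak}, approach it by moving along a weighted sum of all the gradients seen so far. \citet{okl} proposed weights that grow polynomially with the time at which a gradient was sampled. Their method starts from $x_{-1}=x_0$ and iterates
\begin{equation}\tag{MemSGD-$p$}\label{eq:mem}
x_{k+1}=x_k+\frac{k}{k+p}(x_k-x_{k-1})-\frac{p}{k+p}\,\eta\, g_k,
\qquad g_k:=\nabla f_{i_k}(x_k),
\end{equation}
where the indices $i_k$ are independent and uniform in $\{1,\dots,n\}$. Their main theorem (Thm.~E.2 there) bounds the expected suboptimality of $x_k$ itself, with no averaging of iterates, when $f$ is convex and $L$-smooth.

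The usual proof of such a bound expands the squared distance from an auxiliary point to $x^*$. This creates a term $\E\|g_k\|^2$, which is split into a variance and a squared gradient norm. The latter is then cancelled by means of the cocoercivity-type inequality \citep[Thm.~2.1.5]{nesterov}
\begin{equation}\tag{CO}\label{eq:co}
f(x)-f(x^*)+\frac1{2L}\|\nabla f(x)\|^2\le\langle\nabla f(x),x-x^*\rangle .
\end{equation}
Much of the work thus goes into a term that is absent from both the hypotheses and the conclusion. We show that this term need not be created. Our contributions are as follows.
\begin{enumerate}
\item We prove the theorem at full strength from two facts: a stationary point of a convex function is a minimizer, and $f$ lies below a paraboloid centered at $x^*$ (Sec.~\ref{sec:analysis}). The theorem's claim about the gradient weights is proved in Sec.~\ref{sec:memory}.
\item We show that the same proof covers nonsmooth objectives, and noise controlled only at $x^*$, with a change to a single line (App.~\ref{app:noise}).
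\end{enumerate}
For completeness, App.~\ref{app:sde} proves the continuous-time counterpart of the theorem. The main proof uses neither appendix.

\section{RELATED WORK}

\paragraph{Exact gradients.}
\citet[Thm.~2]{ghadimi} proved the case $p=2$ without noise, using \eqref{eq:co}. The auxiliary sequence \eqref{eq:z} and the telescoping sum that ends our proof come from their work, in the form given for general $p$ by \citet{okl}. \citet{goujaud} showed, again for $p=2$ and exact gradients, that a quadratic upper bound around the minimizers can replace smoothness, and that it still implies \eqref{eq:co}.

Subtracting an affine function from $f$ to turn a given point into a minimizer is a classical device. It underlies the textbook proof of \eqref{eq:co}, from which we also borrow the test point $x^*+\gamma\nabla f(x)$, and the conjugate-based analysis of \citet{pena}. What we add is the choice of affine function. We subtract the expected progress of the stochastic step, so that one evaluation accounts for both smoothness and noise. We are not aware of an earlier proof arranged in this way.

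\paragraph{Sampled gradients.}
For $p=2$, the method is an instance of primal averaging (see \citealp{ns}), and the bound follows from \citet[Thm.~7]{tb}, whose potential is certified by a weighted sum of inequalities. The anytime online-to-batch conversion of \citet{cutkosky} isolates the convexity and telescoping steps, and leaves a regret bound to be supplied. Its recent smooth version in \citet[App.~M]{peng} again starts from \eqref{eq:co}.

\citet{sgd} streamlined the analysis by viewing momentum as a moving average of iterates; see also the exposition of \citet[Sec.~7]{handbook}. They need no uniform variance bound, and they control the squared gradient by function values. That step costs part of the parameter range. In our setting, using $\|\nabla f(x)\|^2\le 2L(f(x)-f(x^*))$ in place of \eqref{eq:co} makes the sum telescope only for $\eta\le\frac{p-2}{pL}$, which excludes $p=2$. The simplest earlier route we know to the full theorem is therefore the one through \eqref{eq:co}. Tb.~\ref{tb:steps} compares it with ours.

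\paragraph{Continuous-time models.}
\citet{okl} derived their method from a stochastic differential equation, which they analyzed with Lyapunov techniques from \citet{su} and \citet{kb}. App.~\ref{app:sde} is a condensed form of their argument.

\begin{table}[t]
\centering\small
\begin{tabular}{|l|l|l|}
\hline
\textbf{Stage} & \textbf{Standard proof} & \textbf{This paper}\\
\hline
Setup & auxiliary sequence, quadratic upper bound & the same\\
\hline
One step & derive \eqref{eq:co} & note that $x_k$ minimizes $f-a_k$\\
& expand the squared distance & compare with two other points\\
& split $\E\|g_k\|^2$ into mean and variance parts & \\
& bound one inner product by \eqref{eq:co} & \\
& bound another by convexity & \\
& cancel the terms in $\|\nabla f(x_k)\|^2$ & \\
\hline
Conclusion & telescope & the same\\
\hline
\end{tabular}
\caption{Steps in the two proofs. The function $a_k$ is defined in \eqref{eq:a}.}
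\label{tb:steps}
\end{table}

\section{POLYNOMIAL MEMORY}\label{sec:memory}

Fix real numbers $p\ge2$ and $\eta>0$. We record two ways of rewriting the recursion.

\paragraph{A weighted average of gradients.}
The first is the algebraic part of the theorem of \citet{okl}. It explains the name of the method and is not needed for the rate.

\begin{lemma}\label{lem:weights}
The iterates of \eqref{eq:mem} satisfy\footnote{The original statement prints $\nabla f(x_j)$ in this sum. For the stochastic method, this has to be read as the sampled gradient $g_j$.} $x_{k+1}-x_k=-\eta\sum_{j=0}^k w(j,k)\,g_j$, where $\sum_{j=0}^k w(j,k)=1$ and, for each $k$, $w(j,k)$ is proportional to $\Gamma(j+p)/j!$. This quantity is asymptotic to $j^{p-1}$, and for integer $p$ it is the polynomial $(j+1)\cdots(j+p-1)$.
\end{lemma}

\begin{proof}
Let $M_k:=k\,\Gamma(k+p)/k!$, so that $M_0=0$ and $M_k/M_{k+1}=k/(k+p)$. Multiplying the recursion by $M_{k+1}$ gives
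\[
M_{k+1}(x_{k+1}-x_k)-M_k(x_k-x_{k-1})=-\eta\,(M_{k+1}-M_k)\,g_k .
\]
Summing yields $w(j,k)=(M_{j+1}-M_j)/M_{k+1}$. These weights add up to one, and $M_{j+1}-M_j=p\,\Gamma(j+p)/j!$. The asymptotic follows from Stirling's formula.
\end{proof}

\paragraph{A plain gradient step.}
For the second, put
\[
\gamma:=\frac{p\eta}{p-1},\qquad \lambda_k:=\frac{k}{p-1},\qquad z_k:=(1+\lambda_k)x_k-\lambda_kx_{k-1}.
\]
Then $(p-1)(z_{k+1}-z_k)=(k+p)(x_{k+1}-x_k)-k(x_k-x_{k-1})=-p\eta g_k$, that is,
\begin{equation}\label{eq:z}
z_{k+1}=z_k-\gamma g_k,\qquad z_0=x_0 .
\end{equation}

\section{ANALYSIS}\label{sec:analysis}

Write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_s$ for the spectral norm, and $\Sigma(x)$ for the covariance matrix of $\nabla f_i(x)$ under a uniform index $i$. We keep the assumptions of \citet{okl} and their labels.

\medskip
\noindent\textbf{(H0d)}\quad $\|\Sigma(x)\|_s\le\varsigma_*^2$ for all $x\in\R^d$.

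\smallskip
\noindent\textbf{(H1)}\quad $f$ is convex and $\nabla f$ is $L$-Lipschitz.
\medskip

\noindent Let $\E_k$ denote expectation over $i_k$ with the earlier indices fixed. Then $\E_kg_k=\nabla f(x_k)$ and $\E_k\|g_k-\nabla f(x_k)\|^2=\tr\Sigma(x_k)\le d\varsigma_*^2$. Each iterate takes finitely many values, so all expectations below are finite sums.

\begin{theorem}[\citealp{okl}]\label{thm:main}
Assume \textbf{\textup{(H0d)}} and \textbf{\textup{(H1)}}. If $p\ge2$ and $0<\eta\le\frac{p-1}{pL}$, then the iterates of \eqref{eq:mem} satisfy, for every $k\ge0$,
\[
\E[f(x_k)-f(x^*)]\le\frac{(p-1)^2\|x_0-x^*\|^2}{2\eta p\,(k+p-1)}+\frac12\,p\,d\,\eta\,\varsigma_*^2 .
\]
\end{theorem}

\begin{proof}
Translate so that $x^*=0$ and $f(0)=0$, and let $q(y):=\|y\|^2/(2\gamma)$. Since $\nabla f(0)=0$ and $\gamma\le1/L$,
\[
0\le f(y)=\int_0^1\langle\nabla f(ty),y\rangle\,dt\le\frac L2\|y\|^2\le q(y).
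\]

Consider the expected progress that the step $-\gamma g_k$ would make from an arbitrary point $y$:
\begin{equation}\label{eq:a}
a_k(y):=q(y)-\E_k\,q(y-\gamma g_k).
\end{equation}
As $\nabla q(y)=y/\gamma$, the gradient of $a_k$ is $\E_kg_k=\nabla f(x_k)$ at every $y$. Hence $a_k$ is affine, and \emph{$x_k$ minimizes the convex function $\phi_k:=f-a_k$}.

Compare $x_k$ first with $s:=\gamma\nabla f(x_k)$. Because $f\le q$,
\begin{equation}\label{eq:test}
\phi_k(x_k)\le\phi_k(s)\le\E_k\,q(s-\gamma g_k)\le\tfrac12\gamma d\varsigma_*^2 .
\end{equation}
Then compare it with $x_{k-1}$. Because $a_k$ is affine,
\begin{equation}\label{eq:step}
(1+\lambda_k)f(x_k)-\lambda_kf(x_{k-1})-a_k(z_k)
=(1+\lambda_k)\phi_k(x_k)-\lambda_k\phi_k(x_{k-1})\le\phi_k(x_k).
\end{equation}

Sum \eqref{eq:step} over the steps $j=0,\dots,k$ and take expectations. The terms in $f$ add up to at least $(1+\lambda_k)\E f(x_k)$, since $\lambda_0=0$, $\lambda_{j+1}\le1+\lambda_j$ and $f\ge0$. By \eqref{eq:z}, $\E a_j(z_j)=\E q(z_j)-\E q(z_{j+1})$, so these terms add up to at most $q(x_0)$. With \eqref{eq:test}, we obtain
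\[
\frac{k+p-1}{p-1}\,\E f(x_k)\le\frac{\|x_0\|^2}{2\gamma}+(k+1)\,\frac{\gamma d\varsigma_*^2}{2}.
\]
The claim follows from $k+1\le k+p-1$ and $(p-1)\gamma=p\eta$.
\end{proof}

\begin{remark}[where the assumptions enter]
Convexity is used once, to conclude that $x_k$ minimizes $\phi_k$. Smoothness, the stepsize restriction and the variance bound serve only to establish \eqref{eq:test}. The condition $p\ge2$ is needed only in the last paragraph.
\end{remark}

\section{CONCLUSION}

The last-iterate guarantee for polynomial memory follows from the fact that each iterate minimizes the objective minus the expected progress of its own step. Comparison with the previous iterate handles the momentum, and comparison with one test point handles smoothness and noise together. The rate and the underlying potential are those of earlier work; the simplification lies in the one-step estimate. The argument uses that $q(y)-q(y-v)$ is affine in $y$, which is special to quadratic $q$. We leave open whether it has an equally short analogue for mirror steps.

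\newpage
\appendix
\noindent{\LARGE\textbf{Appendix}}

\medskip
\noindent Throughout the appendix, $x^*=0$ and $f(0)=0$.

\section{Other Objectives and Noise Models}\label{app:noise}

Apart from \eqref{eq:test}, the proof of Thm.~\ref{thm:main} works for any convex $f$ and any $\eta>0$, provided that $\E_kg_k$ is a subgradient of $f$ at $x_k$. So if a constant $\Delta\ge0$ satisfies $\phi_k(x_k)\le\Delta$ for all $k$, then
\[
\E f(x_k)\le\frac{(p-1)^2\|x_0\|^2}{2\eta p\,(k+p-1)}+(p-1)\Delta .
\]
Different test points give different values of $\Delta$. Bounds of the following kinds are known \citep{goujaud,cutkosky,tb,sgd}; we list them to show how little of the proof changes.

\paragraph{Quadratic upper bound with an offset.}
Suppose that $f\le q+\delta$ and $\E_k\|g_k-\E_kg_k\|^2\le d\varsigma_*^2$, with no smoothness assumption. Evaluating $\phi_k$ at $\gamma\E_kg_k$ gives $\Delta=\delta+\frac12\gamma d\varsigma_*^2$.

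\paragraph{Bounded second moment.}
Suppose only that $\E_k\|g_k\|^2\le G^2$. Evaluating $\phi_k$ at $0$ gives $\Delta=\frac12\gamma G^2$.

\paragraph{Noise at the minimizer.}
Suppose that each $f_i$ is convex and $L$-smooth and that $\gamma L<1$, without \textbf{(H0d)}. Then $\phi_k$ is the average over $i$ of the convex functions
\[
y\mapsto f_i(y)-q(y)+q\bigl(y-\gamma\nabla f_i(x_k)\bigr),
\]
each of which is minimized at $x_k$. Evaluating the $i$-th one at $\gamma\nabla f_i(x_k)$ bounds its minimum by
\[
\sup_y\,\bigl(f_i(y)-q(y)\bigr)
\le f_i(0)+\sup_y\Bigl(\langle\nabla f_i(0),y\rangle-\frac{1-\gamma L}{2\gamma}\|y\|^2\Bigr)
=f_i(0)+\frac{\gamma\|\nabla f_i(0)\|^2}{2(1-\gamma L)} .
\]
Averaging over $i$ gives $\Delta=\dfrac{\gamma\tr\Sigma(0)}{2(1-\gamma L)}$.

\section{The Rate in Continuous Time}\label{app:sde}

Let $B$ be a standard Brownian motion in $\R^d$. The continuous-time model of polynomial memory is
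\begin{equation}\tag{MG-SDE}\label{eq:sde}
dX=V\,dt,\qquad dV=-\frac pt\bigl(V\,dt+\nabla f(X)\,dt+\sigma(X)\,dB\bigr).
\end{equation}
The coefficients are singular at $t=0$. We therefore say that a solution on $(t_0,\infty)$, where $t_0\ge0$, \emph{starts at $x_0$} if $X(t)\to x_0$ and $tV(t)\to0$ almost surely as $t\downarrow t_0$. This covers the initial condition $X(t_0)=x_0$, $V(t_0)=0$. The case $t_0=0$ below gives Thm.~D.3 of \citet{okl}.

\begin{theorem}
Let $f$ be continuously differentiable with minimum $f(0)=0$. Suppose that, for some $\tau>0$ and all $x$, $\langle\nabla f(x),x\rangle\ge\tau f(x)$ and $\|\sigma(x)\sigma(x)^T\|_s\le\sigma_*^2$. If $p\ge1+1/\tau$, then every solution of \eqref{eq:sde} on $(t_0,\infty)$ that starts at $x_0$ satisfies, for $t>t_0$,
\[
\E f(X(t))\le\frac{t_0}{t}f(x_0)+\frac{(p-1)^2\|x_0\|^2}{2pt}+\frac{p\,d\,\sigma_*^2}{2}.
\]
\end{theorem}

\begin{proof}
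Put $\gamma:=p/(p-1)$, $q(y):=\|y\|^2/(2\gamma)$ and $Z:=X+tV/(p-1)$. The product rule gives the analogue of \eqref{eq:z}, namely $dZ=-\gamma(\nabla f(X)\,dt+\sigma(X)\,dB)$ with $Z(t_0+)=x_0$. The paths of $X$ are continuously differentiable and $f\ge0$, so
\[
\langle\nabla f(X),Z\rangle\ge\tau f(X)+\frac{t}{p-1}\frac{d}{dt}f(X)\ge\frac1{p-1}\frac{d}{dt}\bigl(tf(X)\bigr).
\]
Insert this in It\^o's formula for $q(Z)$, and use $q\ge0$ and $\tr(\sigma\sigma^T)\le d\sigma_*^2$. This gives
\[
0\le\frac{tf(X(t))}{p-1}\le\frac{t_0f(x_0)}{p-1}+q(x_0)+\frac{\gamma d\sigma_*^2}{2}\,t+N(t),
\qquad N(t):=-\int_{t_0}^t\langle Z,\sigma(X)\,dB\rangle .
\]
In particular, the local martingale $N$ is bounded below by a constant on each bounded time interval. Fatou's lemma then gives $\E N(t)\le0$. Take expectations and multiply by $(p-1)/t$.
\end{proof}

\end{document}
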